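# The exact range of constant step sizes for the alternating inertial forward-backward-forward algorithm with inertia at least one

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Tseng's forward-backward-forward algorithm with a constant step size $\lambda$ and inertia $\alpha$ at every second iteration. It is applied to solvable inclusions $0\in(A+B)x$, where $A$ is monotone and $L$-Lipschitz and $B$ is maximally monotone. A theorem of Altıparmak gives weak convergence for $\alpha<(1-\lambda L)/(1+\lambda L)$. We prove that, for $\alpha\ge1$, weak convergence holds for all such problems if and only if
$$\lambda^2L^2\le\frac{2-\alpha^2}{\alpha^2+2\alpha+2}.$$
For affine $A$, and for primal-dual splitting in convex minimization, the same criterion is exact for every $\alpha>0$. For general $A$ and $1/\sqrt5<\lambda L<1$, we determine the largest admissible inertia up to a factor $4/3$. The main estimate does not follow from the monotonicity and Lipschitz inequalities between the points of two consecutive iterations. Its proof uses the operator at an additional point.

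**Keywords:** *Monotone inclusion problem, forward-backward-forward algorithm, alternating inertia, sharp parameter range, Fejér monotonicity.*

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $A:H\to H$ is monotone and $L$-Lipschitz, and $B:H\to2^H$ is maximally monotone. We consider the problem
$$\text{find }x^*\in H\text{ such that }0\in(A+B)x^*. \tag{1}$$
It contains variational inequalities, saddle point problems and composite convex minimization [2].

Tseng [3] solved (1) by the iteration
$$y_n=J_{\lambda B}(x_n-\lambda Ax_n),\qquad x_{n+1}=y_n-\lambda(Ay_n-Ax_n),$$
where $J_{\lambda B}=(I+\lambda B)^{-1}$ and $\lambda L\le\mu<1$. Boţ, Sedlmayer and Vuong [4] added inertia and relaxation, with relaxation parameters below $2/(1+\mu)$.

Mu and Peng [5] proposed to use inertia only at every second iteration. Iutzeler and Hendrickx [6] interpreted this as alternating relaxation and obtained the bound $(1-\theta)/\theta$ for $\theta$-averaged maps. Shehu and Iyiola [7] used the idea for variational inequalities. Altıparmak [1] applied it to Tseng's method for (1), and proved weak convergence when
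$$0\le\alpha_n\le\alpha<\frac{1-\mu}{1+\mu}.$$
The step size in [1] is self-adaptive, and it is constant whenever its initial value satisfies $\lambda L\le\mu$.

Our aim is to find how far this bound can be raised in the constant step regime. The argument of [1] rests on Fejér monotonicity of the even iterates, which is lost beyond $(1-\mu^2)/(1+\mu^2)<1$ (Remark 1). We show that convergence continues well past this point. The relevant condition is
$$\lambda^2L^2\le\frac{2-\alpha^2}{\alpha^2+2\alpha+2}. \tag{2}$$
Define
$$\alpha_*(\mu)=\frac{\sqrt{2-\mu^4}-\mu^2}{1+\mu^2},\qquad \alpha_\circ(\mu)=\frac{\sqrt{2/(1+\mu^4)}-\mu^2}{1+\mu^2}.$$
For $\mu=\lambda L<1$, condition (2) says that $\alpha\le\alpha_*(\mu)$. We prove the following.

- If (2) fails, the algorithm diverges on a linear problem in the plane.
- If $\mu\le1/\sqrt5$, which is exactly the range where $\alpha_*(\mu)\ge1$, it converges for all $\alpha\le\alpha_*(\mu)$.
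- For every $\mu<1$ the same holds when $A$ is affine. For $\alpha<\alpha_*(\mu)$ it holds locally when $A$ is continuously differentiable.
- For every $\mu<1$ and general $A$, it converges for $\alpha<\alpha_\circ(\mu)$, and $\alpha_\circ\ge\frac34\alpha_*$.

Several of our tools have precedents. Shehu [8] used a pair of planar rotations to find the sharp step size of reflected splitting methods. Lemma 6 uses the pairs of points with which Gorbunov, Loizou and Gidel [9] analysed the extragradient residual. Ryu et al. [10] showed that finite data satisfying both monotonicity and Lipschitz conditions need not extend to an operator with both properties. Rubbens, Hendrickx and Taylor [11] derive stronger inequalities by adjoining a point. Lemma 3 is of this kind, and its proof adapts the usual estimate for enlargements of Lipschitz monotone maps (see [12]). Our contribution is to show that it yields an exact convergence threshold. The planar step in Lemma 4 is an elementary instance of the rigidity of $\delta$-monotone maps [13].

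Section 2 contains the auxiliary lemmas and Section 3 the main results. Sections 4 and 5 treat convex minimization and image restoration.

## 2. Preliminaries

**Definition 1:** A sequence $\{z_j\}$ is *Fejér monotone* with respect to $C\subset H$ if $\|z_{j+1}-p\|\le\|z_j-p\|$ for all $j$ and all $p\in C$.

**Lemma 1:** [2] The operator $A+B$ is maximally monotone. In particular, if $v_j\in(A+B)y_j$, $v_j\to0$ and $y_j\rightharpoonup y$, then $0\in(A+B)y$.

**Lemma 2:** [2] If a sequence is Fejér monotone with respect to a nonempty set $C$ and all its weak sequential cluster points lie in $C$, then it converges weakly to a point of $C$.

In the rest of this section, $F:H\to H$ is monotone and $\mu$-Lipschitz, with $\mu>0$, and $s=\mu^2$.

**Definition 2:** The *slacks* of $F$ at $p,q\in H$ are the nonnegative numbers
$$m(p,q)=\langle Fp-Fq,p-q\rangle,\qquad \ell(p,q)=s\|p-q\|^2-\|Fp-Fq\|^2.$$

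**Lemma 3:** For all $p,q,r\in H$, $\theta\in(0,1)$ and $t>0$,
$$\ell(p,r)\le t\,m(p,r)+\frac{\ell(p,q)+\frac{4s}{t}m(p,q)}{1-\theta}+\frac{\ell(q,r)+\frac{4s}{t}m(q,r)}{\theta}.$$

**Proof:** After translations we may assume that $q=0$ and $Fq=0$. Put
$$x=\theta p+(1-\theta)r,\qquad v=\theta Fp+(1-\theta)Fr,\qquad \varepsilon=\theta(1-\theta)m(p,r).$$
For every $h\in H$,
$$0\le\theta\,m(x+h,p)+(1-\theta)\,m(x+h,r)=\langle F(x+h)-v,h\rangle+\varepsilon.$$
Also $t\langle F(x+h),h\rangle\le s\|x+h\|^2+\frac{t^2}4\|h\|^2$. Hence
$$0\le s\|x\|^2+t\varepsilon+\langle2sx-tv,h\rangle+\Big(s+\frac{t^2}4\Big)\|h\|^2.$$
Minimizing over $h$ gives $\|tv-2sx\|^2\le(t^2+4s)(s\|x\|^2+t\varepsilon)$, that is,
$$\|v\|^2-s\|x\|^2\le t\varepsilon+\frac{4s}t\big(\langle v,x\rangle+\varepsilon\big).$$
Finally,
$$\begin{aligned}\|v\|^2-s\|x\|^2&=\theta(1-\theta)\ell(p,r)-\theta\ell(p,q)-(1-\theta)\ell(q,r),\\ \langle v,x\rangle+\varepsilon&=\theta m(p,q)+(1-\theta)m(q,r).\end{aligned}$$
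Substitute these and divide by $\theta(1-\theta)$. ∎

The next lemma is needed only to include the endpoint $\alpha=\alpha_*$.

**Lemma 4:** Let $\{p_j\},\{q_j\}$ be bounded, with $m(p_j,q_j)\to0$ and $\ell(p_j,q_j)\to0$. Put $d_j=p_j-q_j$ and $e_j=Fp_j-Fq_j$. Then, for all bounded sequences $\{x_j\},\{x_j'\}$,
$$\langle Fx_j-Fx_j',d_j\rangle+\langle x_j-x_j',e_j\rangle\to0,\qquad s\langle x_j-x_j',d_j\rangle-\langle Fx_j-Fx_j',e_j\rangle\to0.$$

**Proof:** It suffices to treat $x_j'=q_j$ and to obtain the limits along a subsequence of any given subsequence. So assume $\|d_j\|\to r$. The case $r=0$ is trivial. Otherwise $\|e_j\|\to\mu r$ and $\langle d_j,e_j\rangle\to0$. Thus, for large $j$, there are real-linear isometries $U_j:\mathbb C\to H$ with $d_j-U_j(r)\to0$ and $e_j-U_j(i\mu r)\to0$.

The maps $z\mapsto U_j^*(F(q_j+U_jz)-Fq_j)$ are monotone and $\mu$-Lipschitz on $\mathbb C$, and vanish at $0$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly. Write the limit as $i\mu z+\Psi(z)$. Then $\Psi(0)=\Psi(r)=0$, and all difference quotients of $\Psi$ lie in the quadrant $\{\operatorname{Re}\ge0,\ \operatorname{Im}\le0\}$.

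Suppose that $\Psi(z')=\Psi(z'')=0$ and that $z$ lies in the open disc with diameter $[z',z'']$. The angle between $z-z'$ and $z-z''$ exceeds $\pi/2$. So $\Psi(z)/(z-z')$ and $\Psi(z)/(z-z'')$ can both lie in the quadrant only if $\Psi(z)=0$. Thus $\Psi$ vanishes on a closed disc. If it vanishes on a closed disc of radius $R$, then the chords of length $\sqrt2R$ show that it vanishes on the concentric disc of radius $\sqrt2R$. Therefore $\Psi\equiv0$.

Fix $\tau\in\mathbb R$ and put $v_j=F(q_j+\tau d_j)-Fq_j$. We have $U_j^*v_j\to i\mu r\tau$ and $\limsup\|v_j\|\le\mu r|\tau|$, so $v_j-\tau e_j\to0$. Consequently
$$\begin{aligned}0\le m(x_j,q_j+\tau d_j)&=m(x_j,q_j)-\tau\big[\langle Fx_j-Fq_j,d_j\rangle+\langle x_j-q_j,e_j\rangle\big]+o(1),\\ 0\le\ell(x_j,q_j+\tau d_j)&=\ell(x_j,q_j)-2\tau\big[s\langle x_j-q_j,d_j\rangle-\langle Fx_j-Fq_j,e_j\rangle\big]+o(1).\end{aligned}$$
The slacks at $(x_j,q_j)$ are bounded and $\tau$ is arbitrary, so both brackets tend to zero. ∎

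## 3. Main result

We work under two conditions.

**Condition 1:** $\Omega:=(A+B)^{-1}(0)\ne\emptyset$.

**Condition 2:** $A:H\to H$ is monotone and $L$-Lipschitz, and $B:H\to2^H$ is maximally monotone.

**Algorithm 5** (the algorithm of [1] with a constant step size)

*Initialization:* Take $x_0\in H$, $\lambda>0$ and $0\le\alpha_n\le\alpha$.

*Step 1:* Set $w_n=x_n$ for even $n$, and $w_n=x_n+\alpha_n(x_n-x_{n-1})$ for odd $n$.

*Step 2:* Set $y_n=J_{\lambda B}(w_n-\lambda Aw_n)$.

*Step 3:* Set $x_{n+1}=y_n-\lambda(Ay_n-Aw_n)$.

From now on $F=\lambda A$, $\mu=\lambda L$, $s=\mu^2$ and $c=1+s$. We write
$$d_n=w_n-y_n,\quad e_n=Fw_n-Fy_n,\quad g_n=d_n-e_n,\quad M_n=m(w_n,y_n),\quad N_n=\ell(w_n,y_n).$$
Let $\rho_n=1$ for odd $n$ and $\rho_n=1+\alpha_{n+1}$ for even $n$. Then
$$d_n-Fw_n\in\lambda By_n,\qquad g_n\in\lambda(A+B)y_n,\qquad w_{n+1}=w_n-\rho_ng_n, \tag{3}$$
and $(1-\mu)\|d_n\|\le\|g_n\|\le\sqrt c\,\|d_n\|$.

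For $p\in\Omega$ we have $\langle g_n,y_n-p\rangle\ge0$, so
$$\|w_{n+1}-p\|^2\le\|w_n-p\|^2+\Phi_n(\rho_n),\qquad \Phi_n(\rho):=\rho^2\|g_n\|^2-2\rho\langle d_n,g_n\rangle. \tag{4}$$
Any two vectors $d,e$ satisfy
$$c\langle d,d-e\rangle=\|d-e\|^2+s\|d\|^2-\|e\|^2+(1-s)\langle d,e\rangle. \tag{5}$$
Put $Q(\rho)=c\rho^2-2\rho$. Direct expansion and (5) give, respectively,
$$\Phi_n(\rho)=Q(\rho)\|d_n\|^2-\rho^2N_n-2\rho(\rho-1)M_n, \tag{6}$$
$$c\,\Phi_n(\rho)=Q(\rho)\|g_n\|^2-2\rho\big(N_n+(1-s)M_n\big). \tag{7}$$
In particular, $\Phi_n(1)\le-(1-s)\|d_n\|^2$.

The function $Q$ increases on $[1,\infty)$, and (2) is equivalent to $Q(1+\alpha)\le1-s$. For $\mu<1$, the numbers $\rho_*=1+\alpha_*(\mu)$ and $\rho_\circ=1+\alpha_\circ(\mu)$ satisfy
$$Q(\rho_*)=1-s,\qquad Q(\rho_\circ)=\frac{1-s}{1+s^2}.$$

**Remark 1:** The even iterates need not be Fejér monotone once $\alpha>(1-s)/(1+s)$. Take $H=\mathbb C$, $Fz=i\mu z$ and $\lambda B=N_C-F$, where $N_C$ is the normal cone of $C=\{\operatorname{Re}z\le0\}$. Then $\Omega=C$. With $x_0=1/(1-i\mu)$ and $\alpha_1=\alpha$, we get $y_0=0$, $g_0=1$ and $x_2=w_1=x_0-(1+\alpha)$. Hence $|x_2|^2-|x_0|^2=Q(1+\alpha)/c>0$. We therefore follow the extrapolated points $w_{2j+1}$.

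For the next two lemmas, fix an odd $n$. We omit the index $n$ and mark the index $n+1$ with a prime. Thus $w'-y=e$. Put
$$a=d'-d,\qquad b=e'-e,\qquad f=Fw'-Fy,\qquad u=f+sd.$$
Number the points $w,y,w',y'$ as $1,2,3,4$, and let $m_{ij},\ell_{ij}$ be the corresponding slacks. The differences are as follows.

| Pair | Difference of points | Difference of values of $F$ |
|---|---|---|
| $1,2$ | $d$ | $e$ |
| $3,2$ | $e$ | $f$ |
| $1,3$ | $g=d-e$ | $e-f$ |
| $3,4$ | $d'$ | $e'$ |
| $2,4$ | $d'-e=g+a$ | $e'-f$ |
| $1,4$ | $g+d'$ | $e-f+e'$ |

**Lemma 6:** Assume Condition 2, and put $\Gamma=\langle u,a\rangle-m_{13}$. Then
$$c\big(\|d'\|^2-\|d\|^2\big)+(1-s)\|a\|^2\le2\Gamma, \tag{8}$$
$$\|d'\|^2\le(1+s^2)\|d\|^2, \tag{9}$$
$$\|g'\|^2-\|g\|^2\le\|b\|^2-\|a\|^2. \tag{10}$$

**Proof:** By (3), monotonicity of $B$ at $y,y'$ reads $\langle a+e-f,a+g\rangle\le0$, that is,
$$\|a\|^2+\langle a,d-f\rangle+m_{13}\le0. \tag{11}$$
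Since $d-f=cd-u$ and $2\langle a,d\rangle=\|d'\|^2-\|d\|^2-\|a\|^2$, this is (8).

Dropping $m_{13}$ from (11) gives $\langle d'-d,d'-f\rangle\le0$. So $d'$ lies in the ball with diameter $[d,f]$, and
$$\|d'\|\le\tfrac12\big(\|d+f\|+\|d-f\|\big)\le\big(\|d\|^2+\|f\|^2\big)^{1/2}.$$
Now (9) follows from $\|f\|\le\mu\|e\|\le s\|d\|$.

Monotonicity of $A+B$ at $y,y'$ reads $\langle a-b,g+a\rangle\le0$. Since $g'=g+a-b$, this is (10). ∎

The next lemma is the main estimate. It removes the factor $1+s^2$ from (9), at the price of slack terms that (6) can absorb.

**Lemma 7:** Assume Condition 2 and $s\le1/5$. Then
$$c\|d'\|^2\le c\|d\|^2+5.5\,M'+4.1\,N'-\tfrac1{400}\|g'-g\|^2.$$

**Proof:** All decimals in this proof are exact. Put $\beta=\frac12(\|b\|^2-s\|a\|^2)$, and note that $M'=m_{34}$ and $N'=\ell_{34}$. We first record five identities.

Expanding $m_{13}=\langle d-e,e-f\rangle$ gives
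$$\langle d,f\rangle=m_{12}+m_{23}-m_{13}-\|e\|^2.$$
Substituting this into $\|u\|^2=\|f+sd\|^2$, we obtain
$$\ell_{23}+\|u\|^2=s\big[2(m_{12}+m_{23}-m_{13})+\ell_{12}\big]. \tag{12}$$
Since $\ell_{13}=\ell_{12}+\ell_{23}-2sm_{12}+2m_{23}$, it follows that
$$\ell_{13}+\|u\|^2=c\,\ell_{12}+2c\,m_{23}-2s\,m_{13}. \tag{13}$$

Next,
$$m_{24}=m_{34}+m_{23}-\langle d',f\rangle-\langle e,e'\rangle=m_{34}-m_{12}-\Gamma+s\langle a,d\rangle-\langle b,e\rangle.$$
Also $\ell_{34}-\ell_{12}=2s\langle a,d\rangle-2\langle b,e\rangle-2\beta$. Hence
$$R:=m_{12}+m_{24}=\beta-\Gamma+m_{34}+\tfrac12(\ell_{34}-\ell_{12}). \tag{14}$$

Finally, $w-y-w'+y'=-a$, and the same combination of values of $F$ is $-b$. Expanding $\langle a,b\rangle$ and $s\|a\|^2-\|b\|^2$ therefore gives
$$m_{14}+m_{23}=R+m_{13}+m_{34}-\langle a,b\rangle, \tag{15}$$
$$2\beta=\ell_{14}+\ell_{23}-\ell_{12}-\ell_{13}-\ell_{24}-\ell_{34}. \tag{16}$$

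Now apply Lemma 3 with $(p,q,r)=(w,w',y')$, $\theta=1/6$ and $t=0.88$:
$$\ell_{14}\le0.88\,m_{14}+\tfrac65\ell_{13}+6\ell_{34}+\tfrac{60s}{11}m_{13}+\tfrac{300s}{11}m_{34}.$$
Together with (16) and $\ell_{24}\ge0$, this yields
$$2\beta\le\ell_{23}+\tfrac15\ell_{13}-\ell_{12}+5\ell_{34}+0.88\,m_{14}+\tfrac{60s}{11}m_{13}+\tfrac{300s}{11}m_{34}.$$

We insert (12) and (13). The bracket in (12) is nonnegative, so its factor $s$ may be replaced by $1/5$. In (13) we use $c\le6/5$. The coefficient of $\ell_{12}$ becomes $\frac15+\frac6{25}-1<0$, and that of $m_{13}$ becomes $(\frac{60}{11}-\frac25)s-\frac25\le0.62$. Thus
$$2\beta+1.2\|u\|^2\le0.4\,m_{12}+0.88(m_{14}+m_{23})+0.62\,m_{13}+5.46\,m_{34}+5\ell_{34}.$$
By (15) and $m_{12}\le R$, the right side is at most
$$1.28R+1.5\,m_{13}-0.88\langle a,b\rangle+6.34\,m_{34}+5\ell_{34}.$$
Using (14), $\ell_{12}\ge0$ and $m_{13}=\langle u,a\rangle-\Gamma$, we arrive at
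$$2.78\,\Gamma\le1.5\langle u,a\rangle-1.2\|u\|^2-0.88\langle a,b\rangle-0.36\|b\|^2+0.36s\|a\|^2+7.62M'+5.64N'.$$

Completing squares shows that
$$1.5\langle u,a\rangle-1.2\|u\|^2\le0.47\|a\|^2,\qquad -0.88\langle a,b\rangle-0.352\|b\|^2\le0.55\|a\|^2.$$
Combining these bounds with (8), multiplied by $1.39$, we get
$$1.39\,c\big(\|d'\|^2-\|d\|^2\big)\le7.62M'+5.64N'-(0.37-1.75s)\|a\|^2-0.008\|b\|^2.$$
Since $0.37-1.75s\ge0.02$ and $\|g'-g\|^2\le2\|a\|^2+2\|b\|^2$, the last two terms total at most $-0.004\|g'-g\|^2$. Division by $1.39$ completes the proof. ∎

**Remark 2:** Pairwise inequalities at the four points cannot give Lemma 7. For $0<s\le1/5$, put $r=\sqrt{s(1+s^2)}$ and take, in $\mathbb R^3$,
$$d=(1,0,0),\quad e=\tfrac1c(s,s,r),\quad f=(0,s,0),\quad d'=(1,s,0),\quad e'=\big(-s^2,\,s,\,-r\sqrt{1-s}\big).$$
The slacks $m_{12},m_{23},m_{14},m_{24},\ell_{14}$ are positive, the other seven vanish, and (11) holds with equality. Yet $M'=N'=0$ and $\|d'\|^2=(1+s^2)\|d\|^2$. These data violate Lemma 3, so they do not come from a monotone $\mu$-Lipschitz operator defined on the whole space.

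**Lemma 8:** Assume Conditions 1 and 2 and $\mu<1$. Let $n$ be odd, $\bar\rho\ge1+\alpha$ and $D_n\ge0$, and suppose that
$$\Phi_{n+1}(\bar\rho)\le(1-s)\|d_n\|^2-D_n. \tag{17}$$
Then, with $\rho=\rho_{n+1}$, every $p\in\Omega$ satisfies
$$\|w_{n+2}-p\|^2\le\|w_n-p\|^2-\Big(1-\frac\rho{\bar\rho}\Big)(1-s)\|d_n\|^2-(\bar\rho-\rho)\|g_{n+1}\|^2-\frac{D_n}{\bar\rho}.$$

**Proof:** Apply (4) twice. Then use $\Phi_n(1)\le-(1-s)\|d_n\|^2$, the bounds $1\le\rho\le\bar\rho$, and the identity
$$\Phi_{n+1}(\rho)=\frac\rho{\bar\rho}\Phi_{n+1}(\bar\rho)-\rho(\bar\rho-\rho)\|g_{n+1}\|^2.\qquad∎$$

**Theorem 9:** Assume Conditions 1 and 2, and let $\mu=\lambda L<1$. Suppose that one of the following holds:

1. $\mu\le1/\sqrt5$ and $\alpha\le\alpha_*(\mu)$;
2. $A$ is affine and $\alpha\le\alpha_*(\mu)$;
3. $\alpha<\alpha_\circ(\mu)$;
4. $\alpha<\alpha_*(\mu)$, $A$ is continuously Fréchet differentiable near some $\bar p\in\Omega$, and $x_0$ is sufficiently close to $\bar p$.

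Then, in Algorithm 5, $\{w_{2j+1}\}$ is Fejér monotone with respect to $\Omega$, and $\{x_n\}$ converges weakly to a point of $\Omega$.

**Proof:** *Step 1: inequality (17) holds for all odd $n$.*

In case 1 we have $\rho_*\ge2$. Hence $c\rho_*^2=2\rho_*+1-s\ge4.8$ and $c(1+\rho_*^2)=2\rho_*+2\ge6$. Moreover, $2\rho_*(\rho_*-1)=(1-s)(1+\rho_*^2)$. By (6) and Lemma 7,
$$\frac{c\,\Phi_{n+1}(\rho_*)}{1-s}\le c\|d'\|^2-4.8N'-6M'\le c\|d\|^2-0.7N'-0.5M'-\tfrac1{400}\|g'-g\|^2.$$

In case 2 we have $\|b\|\le\mu\|a\|$. So (10) gives $\|g'\|^2\le c\|d\|^2-\frac{1-s}4\|g'-g\|^2$, and by (7),
$$\frac{c\,\Phi_{n+1}(\rho_*)}{1-s}\le c\|d\|^2-\frac{1-s}4\|g'-g\|^2-2(M'+N').$$
In both cases, (17) therefore holds with $\bar\rho=\rho_*$ and
$$D_n=\delta\big(\|g_{n+1}-g_n\|^2+M_{n+1}+N_{n+1}\big) \tag{18}$$
for some $\delta=\delta(\mu)>0$.

In case 3, (6) and (9) give (17) with $\bar\rho=\rho_\circ$ and $D_n=0$.

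In case 4, fix $\bar\rho\in(1+\alpha,\rho_*)$. Given $\varepsilon>0$, choose a ball about $\bar p$, of radius $2r$, on which $F-DF(\bar p)$ is $\varepsilon$-Lipschitz. Suppose that $\|w_n-\bar p\|\le r$. Then $\|w_{n+1}-\bar p\|\le r$ by (4). Since $\|y_k-\bar p\|\le(1+\mu)\|w_k-\bar p\|$, all four points lie in the ball. Using (9), we get $\|b\|\le\mu\|a\|+3\varepsilon\|d\|$. So (10) gives
$$\|g'\|^2\le\Big(c+\frac{9\varepsilon^2}{1-s}\Big)\|d\|^2.$$
Since $Q(\bar\rho)<1-s$, identity (7) gives (17) with $D_n=0$ once $\varepsilon$ is small. Lemma 8 then gives $\|w_{n+2}-\bar p\|\le r$. The induction starts because $w_1\to\bar p$ as $x_0\to\bar p$.

In every case, Lemma 8 shows that $\{w_{2j+1}\}$ is Fejér monotone. All the sequences in the algorithm are therefore bounded.

*Step 2: $g_n\to0$.*

If $1+\alpha<\bar\rho$, this follows by summing the inequality of Lemma 8. It remains to treat cases 1 and 2 with $\alpha=\alpha_*$. There, Lemma 8 and (18) show that, along even $n$,
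$$g_n-g_{n-1}\to0,\qquad M_n\to0,\qquad N_n\to0,\qquad(\rho_*-\rho_n)g_n\to0.$$
For even $n$ it follows that
$$w_n-w_{n+2}=\rho_*g_n+g_{n+2}+o(1). \tag{19}$$

Put $\hat a=d_{n+2}-d_n$, $\hat b=e_{n+2}-e_n$ and $\gamma=\hat a-\hat b=g_{n+2}-g_n$. Apply Lemma 4 to the pairs $(w_n,y_n)$, with $(w_{n+2},y_{n+2})$ as the other two sequences. It gives $\langle\hat a,\hat b\rangle\to0$ and $s\|\hat a\|^2-\|\hat b\|^2\to0$. By (5), $c\langle\gamma,\hat a\rangle=\|\gamma\|^2+o(1)$.

Monotonicity of $A+B$ at $y_n,y_{n+2}$, together with (19), gives $\langle\gamma,\rho_*g_n+g_{n+2}+\hat a\rangle\le o(1)$. Hence
$$\frac{\rho_*+1}2\big(\|g_{n+2}\|^2-\|g_n\|^2\big)\le-\Big(\frac1c-\frac{\alpha_*}2\Big)\|g_{n+2}-g_n\|^2+o(1). \tag{20}$$
The constant in parentheses is positive, since $c\alpha_*\le\sqrt2$.

Let $h=\limsup_j\|g_{2j}\|$, and choose $j_i\to\infty$ with $\|g_{2j_i}\|\to h$. Fix $k\ge1$ and sum (20) over the $k$ even indices preceding $2j_i$. The left side has nonnegative lower limit, so each of these $k$ increments $g_{n+2}-g_n$ tends to zero. By (19),
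$$\|w_{2j_i-2k}-w_{2j_i}\|\to k(1+\rho_*)h.$$
As $\{w_n\}$ is bounded and $k$ is arbitrary, $h=0$. Thus $g_n\to0$.

*Step 3: weak convergence.*

We now have $w_n-y_n\to0$. By (3) and Lemma 1, every weak cluster point of $\{w_{2j+1}\}$ lies in $\Omega$. By Lemma 2, this sequence converges weakly to some $x^*\in\Omega$. Since $w_{n+1}-w_n\to0$ and $x_{n+1}=w_n-g_n$, we conclude that $x_n\rightharpoonup x^*$. ∎

**Theorem 10:** Let $\lambda,L>0$ and $\alpha\ge0$ violate (2). There are linear operators $A,B$ on $\mathbb R^2$ satisfying Conditions 1 and 2 for which Algorithm 5, with $\alpha_n\equiv\alpha$, is unbounded for every $x_0\ne0$.

**Proof:** Identify $\mathbb R^2$ with $\mathbb C$. For $\varepsilon>0$, let $\lambda Az=i\mu z$ and $\lambda Bz=i(\varepsilon-\mu)z$. Then $\Omega=\{0\}$ and $g_n=\eta w_n$, where
$$\frac1\eta=\frac1{1-i\mu}+\frac1{i\varepsilon}.$$
Thus $c\operatorname{Re}\eta=|\eta|^2$, and $\eta\to0$ as $\varepsilon\to0$. With $\rho=1+\alpha$, we have $x_{2j+2}=(1-\eta)(1-\rho\eta)x_{2j}$, and
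$$|(1-\eta)(1-\rho\eta)|^2=\Big(1-\frac{1-s}c|\eta|^2\Big)\Big(1+\frac{Q(\rho)}c|\eta|^2\Big). \tag{21}$$
Since $Q(\rho)>1-s$, this exceeds $1$ when $\varepsilon$ is small. ∎

**Corollary 11:** Let $\lambda,L>0$ and $\alpha\ge1$. Algorithm 5 with $\alpha_n\equiv\alpha$ converges weakly to a solution, for every problem satisfying Conditions 1 and 2 and every starting point, if and only if (2) holds. Within the class of problems with affine $A$, the same equivalence holds for every $\alpha>0$.

**Proof:** Condition (2) implies $\mu<1$ when $\alpha>0$, and $\mu^2\le1/5$ when $\alpha\ge1$. Apply Theorems 9 and 10. ∎

For example, $\alpha=1$ is admissible exactly when $\lambda L\le1/\sqrt5$, and no positive step size makes $\alpha\ge\sqrt2$ admissible.

**Remark 3:** Put $v=1-\mu^4$. Tangent line bounds give
$$\sqrt{2/(1+\mu^4)}\ge1+v/4,\qquad\sqrt{2-\mu^4}\le1+v/2,\qquad\mu^2\le1-v/2.$$
Hence $4\alpha_\circ-3\alpha_*\ge0$ on $(0,1)$. Table 1 compares the bounds.

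**Table 1.** Bounds on the inertia for general $A$, rounded to three decimals.

| $\lambda L$ | Convergence in [1] | Convergence by Theorem 9 | Divergence above |
|---|---|---|---|
| $0.1$ | 0.818 | 1.390 | 1.390 |
| $0.3$ | 0.538 | 1.212 | 1.212 |
| $1/\sqrt5$ | 0.382 | 1.000 | 1.000 |
| $0.7$ | 0.176 | 0.523 | 0.561 |
| $0.9$ | 0.053 | 0.160 | 0.193 |

## 4. Application to convex minimization problem

Let $\varphi,\psi$ be proper, convex and lower semicontinuous functions on Hilbert spaces, and let $K$ be linear with $\|K\|\le L$. Briceño-Arias and Combettes [14] solve
$$\min_x\ \varphi(x)+\psi(Kx)$$
by applying Tseng's method to
$$A(x,v)=(K^*v,-Kx),\qquad B(x,v)=\partial\varphi(x)\times\partial\psi^*(v).$$
The zeros of $A+B$ are primal-dual solutions. Here $B$ is a subdifferential, which excludes the example of Theorem 10. Nevertheless the threshold is unchanged.

**Theorem 12:** Let $\lambda,L,\alpha>0$. Algorithm 5 with $\alpha_n\equiv\alpha$ converges weakly to a zero of $A+B$, for every such problem with $\Omega\ne\emptyset$ and every starting point, if and only if (2) holds.

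**Proof:** Sufficiency follows from Corollary 11, since $A$ is linear.

Suppose that (2) fails. Take $K=LI$ on $\mathbb R^2$, and let $\varphi,\psi$ be the indicator functions of two lines $U,W$ through the origin. Then $B$ is the normal cone of the subspace $U\times W^\perp$. So $g_n=Gw_n$ for a $4\times4$ matrix $G$ that depends continuously on the lines, and
$$\ker G=\Omega=(U\cap W)\times(U^\perp\cap W^\perp).$$
Since $A$ is skew and $A/L$ is an isometry, $M_n=N_n=\langle g_n,y_n\rangle=0$. By (5), $c\langle Gw,w\rangle=\|Gw\|^2$ for all $w$. Thus $I-2G/c$ is orthogonal, and each eigenvalue $\eta$ of $G$ satisfies $c\operatorname{Re}\eta=|\eta|^2$.

The matrix $G$ is singular when $U=W$ and invertible otherwise. For distinct lines at a small angle, it therefore has an arbitrarily small nonzero eigenvalue. By (21), the two-step matrix $(I-G)(I-(1+\alpha)G)$ then has spectral radius greater than $1$. Some starting point gives an unbounded sequence. ∎

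## 5. Application to image restoration problem

The restoration model of [1] is
$$\min_{x\in\mathbb R^d}\ \tfrac12\|Kx-z\|^2+\sigma\|x\|_1,$$
with blur matrix $K$, observed image $z$ and $\sigma>0$. It is problem (1) with $Ax=K^T(Kx-z)$, $B=\sigma\,\partial\|\cdot\|_1$ and any $L\ge\|K\|^2$.

A minimizer exists and $A$ is affine. Theorem 9 therefore gives convergence whenever $\lambda L<1$ and $0\le\alpha_n\le\alpha_*(\lambda L)$. For $\|K\|\le1$ and the step size $\lambda=0.1$ used in [1], taking $L=1$ extends the guaranteed range of inertia from $[0,9/11)$ to at least $[0,1.39]$. We claim only sufficiency for this particular model.

## 6. Conclusion

For constant steps, condition (2) is the exact convergence criterion of the alternating inertial forward-backward-forward algorithm whenever $\alpha\ge1$. Equivalently, for $\lambda L\le1/\sqrt5$ the bound of [1] can be raised to $\alpha_*(\lambda L)$, endpoint included, and no further. For affine $A$, and for primal-dual convex minimization, this holds for all $\lambda L<1$.

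For general $A$ and $1/\sqrt5<\lambda L<1$, we have shown only that the global threshold lies between $\alpha_\circ$ and $\alpha_*$. Its exact value in that range remains open.
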